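\documentclass[11pt]{article}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Saturating Stable Matchings under Random Compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I study stable matchings when strict preferences are fixed arbitrarily and each pair is then compatible independently with probability $p$. Let the larger side have $n$ agents, with $n\to\infty$ and $p\log^* n\to0$. I prove that in a balanced market the worst preferences leave $(1+o(1))\,n/(1+np)$ agents per side unmatched in expectation. I also prove that $(1+\varepsilon)p^{-1}\ln(1/p)$ spare positions saturate the short side with high probability, whatever the preferences. The constant $1$ is sharp when the short side has at least $1/p$ agents. Both upper bounds come from inequalities that hold for every bipartite graph of potential pairs and every $p\in(0,1)$.
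\end{abstract}

\section{Introduction}

A matching market is a bipartite graph between a set $X$ of students and a set $Y$ of positions, in which every vertex strictly ranks its neighbors and would rather have any of them than be alone. A matching is \emph{stable} if no two adjacent vertices both prefer each other to their current situation. It is \emph{$X$-saturating} if it matches every student.

\citet{hall} determines when a saturating matching exists, and \citet{gs} show that a stable one always does. \citet{maaz} asks which graphs deliver both at once, for all preferences. Such graphs are very special. Every maximal matching is stable for some preferences, so an adversary who sees the graph can choose the worst one.

A natural relaxation keeps the preferences arbitrary but makes compatibility independent of them. Fix the preferences, and then let each pair be compatible with probability $p$, for instance because the two get to meet. This model and its close relatives have been analyzed one kind of preferences at a time. With $n$ agents per side and uniformly random preferences, the stable matching becomes perfect at $np\sim\ln^2n$ \citep{kmq,pittel,ps}. With a common ranking of each side, \citet{ahhl} find that it is perfect with probability $\prod_{i\le n}(1-(1-p)^i)$. With a random common ranking of the \emph{pairs}, it is the random greedy matching studied by \citet{dfp}. \citet{arnosti} compares these three kinds of preferences in a market with short lists, and finds that the last produces the fewest matches.

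For arbitrary preferences, the only bounds I know are union bounds. They show that $O(\ln(np)/p)$ agents are unmatched when $np$ is large \citep[as in][Theorem 1.3]{pittel}, and that about $(\ln n)/p$ spare positions give saturation. This leaves the question: how far from saturating can the \emph{worst} preferences make a stable matching?

I answer it asymptotically when $n\to\infty$ and $p\log^*n\to0$, where $\log^*$ is the iterated logarithm.
\begin{itemize}
\item In a balanced market, the worst preferences leave $(1+o(1))\,n/(1+np)$ students unmatched in expectation (Corollary \ref{balanced}). A common ranking of the pairs attains this. So with average degree $d$, all preferences match an expected fraction of at least $d/(d+1)-o(1)$.
\item With $(1+\varepsilon)p^{-1}\ln(1/p)$ spare positions, all preferences give saturation with high probability. With $(1-\varepsilon)p^{-1}\ln(1/p)$ spare positions and at least $1/p$ students, a common ranking of the students fails with high probability (Corollary \ref{threshold}).
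\end{itemize}
The upper bounds follow from Theorems \ref{sparse} and \ref{tail}, which allow any graph of potential pairs and any $p\in(0,1)$. For constant $p$, they replace the factor $\ln n$ in both union bounds by $\log^*n$.

The idea is as follows. Take an unmatched student $x$ and an unmatched position $y$. Suppose that $x$ ranks $s$ otherwise attainable partners below $y$, and that $y$ ranks $t$ such partners below $x$. All $s+t$ must be incompatible. Redrawing the $s$ pairs at $x$ gains a factor $(1-p)^{-s}$ in probability, and $x$ can afterwards be recovered from $y$ and the number $t$. This bounds the expected sum of $(1-p)^{t-s}$ over unmatched pairs. The same holds for $(1-p)^{s-t}$, and these two weights average to at least $1$. The work lies in controlling how the redrawing disturbs everyone else. For this I use the description of attainable partners by \citet{ght}, and the observation that rejection chains are absorbed by vacancies, which is familiar from \citet{im} and \citet{akl}.

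\section{Main results}

Fix a bipartite graph $H=(X+Y,E)$. I call its edges \emph{pairs}, and write $N(v)$ for the neighborhood of $v$ in $H$. Fix a preference instance, that is, a strict order $\succ_v$ on $N(v)$ for every $v$. Let $0<p<1$ and $q=1-p$, and let $G$ contain each pair as an edge independently with probability $p$. I abbreviate stable matching to SM.

Let $n\ge2$ be an upper bound on the degrees of $H$. Let $\ell=\log^*n$ be the number of times $\ln$ must be applied to $n$ to reach a value at most $1$, and put
\[
\eta=(p\ell)^{1/3}+p\ell .
\]
The letter $C$ denotes absolute constants, which may change from line to line.

Write $\beta(v)$ for the best partner of $v$ over all SMs. I use four classical facts \citep{gs,mw,gsot,rs}. They, and the lemmas below, also hold with the sides exchanged.
\begin{itemize}
\item[(A)] All SMs of a graph $G$ leave the same set $U=U(G)$ unmatched. I write $U_S=U\cap S$.
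\item[(B)] Student-proposing deferred acceptance, with proposals made in any order, yields the SM that gives every student $x$ the partner $\beta(x)$.
\item[(C)] Add edges at one student, all ranked by that student below its existing edges. Then $\beta$ gets no worse for any position, and no better for any other student. This covers the entry of a new student.
\item[(D)] Given two SMs, assigning each position the better of its two partners yields an SM. It assigns each student the worse of its two partners.
\end{itemize}

Say that $v$ \emph{passes} $w\in N(v)$ if $v$ is unmatched or $w\succ_v\beta(v)$. The pair $vw$ need not be an edge of $G$. Let $G-v$ be $G$ with the edges at $v$ deleted. Define the \emph{menu} of $v$, and the number of menu members below $w$, by
\[
D_v=\{w\in N(v): w\text{ passes }v\text{ in }G-v\},\qquad r_v(w)=|\{w'\in D_v: w'\prec_v w\}|.
\]
Both depend only on $G-v$. I name the graph, as in $D_v(G')$, when there is more than one.

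\begin{lemma}\label{menu}
Let $x$ be a student.
\begin{itemize}
\item[(i)] $\beta(x)$ is the best member of $D_x$ to which $x$ has an edge. If there is none, $x$ is unmatched.
\item[(ii)] If $x\in U(G)$, then $U(G-x)=U(G)$, and every position passes the same students in $G-x$ as in $G$. In particular, $D_x$ is the set of positions that pass $x$ in $G$.
\item[(iii)] $U(G)$ arises from $U(G-x)$ either by removing $x$ and one position, or by replacing $x$ with one student, possibly $x$ itself.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is Theorem 3.2 of \citet{ght}. For (ii), nobody proposes to $x$ when positions propose, so the run is the same on $G-x$. For (iii), run student-proposing deferred acceptance on $G-x$, and then let $x$ start. One student is active at a time. The run stops when an unmatched position receives a proposal or the active student exhausts its list.
\end{proof}

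\subsection{The unmatched vertices span few pairs}

We may run student-proposing deferred acceptance by letting each student go down its list in $H$, finding out at each step whether the pair is an edge. Let $\mathcal R$ be the record of what is found. It determines $U$ and every student's $\beta$. Given $\mathcal R$, the unexamined pairs are still edges independently with probability $p$.

Let $\hat G$ be an independent copy of $G$. For $c\in N(x)$, let $G^{x,c}$ be $G$ with the pairs $xy$, $y\prec_x c$, redrawn from $\hat G$. For $y\in U_Y(G)$, define the \emph{loss} at $y$ to be
\[
\Lambda_y=\begin{cases}
\min\{1,\ p\,|D_y(G^{x,c})\setminus D_y(G)|\}&\text{if }y\in U(G^{x,c}),\\
1&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{redraw}
On the event that $x$ passes $c$, we have $\E\big[\sum_{y\in U_Y(G)}\Lambda_y\mid\mathcal R\big]\le2$.
\end{lemma}
\begin{proof}
Form $G^+$ by adding to $G$ a student $x^+$. Its list is the part of $x$'s list below $c$, its edges are those of $x$ in $\hat G$, and positions rank it immediately below $x$. Continue the finished run on $G$ by letting $x^+$ start. One student is active at a time, and every step examines a new pair. Let $T$ count the steps at positions of $U_Y(G)$. Each of these ends the run with probability $p$, so $p\,\E[T\mid\mathcal R]\le1$. At most one position of $U_Y(G)$ becomes matched.

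Form $G^-$ from $G^+$ by deleting the edges of $x$ below $c$. By (C), $D_x(G^-)\subseteq D_x(G)$. Since $x$ passes $c$ in $G$, Lemma \ref{menu}(i) shows that $x$ is unmatched in $G^-$. Renaming $x^+$ as $x$ therefore turns the student-optimal SM of $G^-$ into an SM of $G^{x,c}$. Together with (C), this has two consequences.

First, $U_Y(G^{x,c})=U_Y(G^-)\supseteq U_Y(G^+)$. Second, a student who passes $y$ in $G^{x,c}$ but not in $G$ also passes $y$ in $G^+$ (reading $x^+$ for $x$), and so makes a step at $y$ in the continued run. By Lemma \ref{menu}(ii), $\sum_y\Lambda_y\le1+pT$.
\end{proof}

Lemma \ref{redraw} bounds only the total loss, so one redrawing will have to serve a whole block of unmatched positions. The next lemma pays for this, by giving the weight $q^j$ a heavier tail.

\begin{lemma}\label{weight}
For $0<\delta\le1$ and integers $j\ge0$, let $\phi(j)=q^j+\delta(1+pj/2)^{-2}$.
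\begin{itemize}
\item[(i)] $\phi$ is decreasing, and $\phi(j+i)\ge(1-pi)\phi(j)$ for integers $i\ge0$.
\item[(ii)] $p\sum_{j<r}\phi(j)\le1-q^r+3\delta$.
\item[(iii)] For integers $0\le a_1\le b_1\le a_2\le b_2\le\dots\le n$, at most $C(1/\delta+\ell)$ indices $i$ satisfy $\phi(b_i)<q^{a_i}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) holds because $q^i$ and $(1+pi/2)^{-2}$ are both at least $1-pi$. Part (ii) follows by comparison with $\int_0^\infty(1+z/2)^{-2}dz=2$. For (iii), suppose that $(a,b)=(a_i,b_i)$ satisfies $\delta(1+pb/2)^{-2}<q^a-q^b$.
\begin{description}
\item[Case 1: $pb\le2pa+2$.] Then $\delta<\sum_{a\le j<b}pq^j(2+pj)^2$. The sum over all $j\ge0$ equals $4+4q+q(1+q)\le10$, so there are at most $10/\delta$ such indices.
\item[Case 2: $pb>2pa+2$.] We also have $pb>2\sqrt\delta\,e^{pa/2}-2$. From one such index to the next, $z=pa$ therefore grows to at least $\max\{2z+2,\,2\sqrt\delta\,e^{z/2}-2\}$. After $O(1/\delta)$ steps $z$ exceeds a large multiple of $1/\delta$, and from then on each step takes $z$ to at least $e^{z/4}$. As $z\le n$, there are $O(\ell)$ further steps.\qedhere
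\end{description}
\end{proof}

For a vertex set $W$, let $e(W)$ be the number of pairs of $H$ inside $W$. The first main result says that the unmatched vertices have average degree at most about $1/p$ among themselves.

\begin{theorem}\label{sparse}
For every $H$, every preference instance, every $p\in(0,1)$ and every fixed vertex set $S$, the following hold.
\begin{itemize}
\item[(a)] With $u_v=\Pr(v\in U)$,
\[
p\,\E\,e(U_S)\le\tfrac12\sum_{v\in S}u_v(1-u_v)+C\eta\,\E|U_S|.
\]
\item[(b)] For every function $g\ge0$, with $g^*(j)=\max\{g(j),g(j+1),g(j+2)\}$,
\[
p\,\E\big[g(|U_S|)\,e(U_S)\big]\le(\tfrac12+C\eta)\,\E\big[g^*(|U_S|)\,|U_S|\big].
\]
\end{itemize}
\end{theorem}
\begin{proof}
Put $h=\lceil8+(p\ell)^{-1/3}\rceil$ and $\delta=1/h$. Write $g$ and $g^*$ for their values at $|U_S|$. Call a pair \emph{idle} if both its ends lie in $U_S$.

For $v\in S$, list $N(v)\cap U_S(G-v)$ in $v$'s order and cut the list into consecutive blocks of size $h$, the last possibly smaller. For $w$ on this list, let $c(v,w)$ be the worst member of its block, and put $r_v^-(w)=r_v(c(v,w))$. The blocks of $v$ depend only on $G-v$. If $v$ is unmatched, they are also determined by $U(G)$.

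\emph{Redrawing.} Fix a pair $xy$ inside $S$. Condition on $G-x$, assume $y\in U(G-x)$, and put $c=c(x,y)$. Condition also on the pairs of $x$ at or above $c$. These determine whether $x$ passes $c$. If it does not, $xy$ is not idle. If it does, then by Lemma \ref{menu} the pair is idle with probability $q^{r_x^-(y)}$. Moreover, $G^{x,c}$ is conditionally independent of $G$ and has the same conditional law. So for every function $f\ge0$,
\begin{equation}\label{switch}
\E\big[\one\{xy\text{ idle}\}\,q^{-r_x^-(y)}f(G^{x,c})\big]\le\E\big[\one\{x\text{ passes }y\}\,f(G)\big].
\end{equation}
Take $f=\one\{y\in U\}\,g^*\,\phi(r_y(x))$, and let $\Lambda_{xy}$ be the loss at $y$ in $G^{x,c}$. If $xy$ is idle, Lemma \ref{menu}(ii) and (iii) give $|U_S(G)|-|U_S(G^{x,c})|\in\{0,1,2\}$. By Lemma \ref{weight}(i),
\[
f(G^{x,c})\ge g\,\phi(r_y(x))\,(1-\Lambda_{xy}),
\]
where $g$ and $r_y$ on the right refer to $G$.

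Now sum \eqref{switch} over all pairs inside $S$. The students who pass an unmatched $y$ form $D_y$, and their values of $r_y$ are $0,\dots,|D_y|-1$. Put $A_{xy}=q^{-r_x^-(y)}\phi(r_y(x))$. Lemma \ref{weight}(ii) gives
\begin{equation}\label{oneside}
p\,\E\Big[g\sum_{xy\text{ idle}}A_{xy}(1-\Lambda_{xy})\Big]\le\E\Big[g^*\sum_{y\in U_{S\cap Y}}\big(1-q^{|D_y|}+3\delta\big)\Big].
\end{equation}
The same holds with the sides exchanged, for $A_{yx}$ and $\Lambda_{yx}$.

\emph{Combining the two sides.} Call a block of $v$, with best member $w$ and worst member $c$, \emph{steep} if $\phi(r_v(w))<q^{r_v(c)}$. By Lemma \ref{weight}(iii), at most $Ch(h+\ell)|U_S|$ idle pairs lie in a steep block at either end. Every other idle pair satisfies
\[
A_{xy}A_{yx}=q^{-r_x^-(y)}\phi(r_x(y))\cdot q^{-r_y^-(x)}\phi(r_y(x))\ge1,
\]
and therefore
\[
\frac{A_{xy}(1-\Lambda_{xy})+A_{yx}(1-\Lambda_{yx})}2\ge\sqrt{(1-\Lambda_{xy})(1-\Lambda_{yx})}\ge1-\Lambda_{xy}-\Lambda_{yx}.
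\]
The vertices of $U_S$ have at most $2e(U_S)/h+|U_S|$ blocks in all. By Lemma \ref{redraw}, given $U$, the expected total loss in each block is at most $2$. Averaging \eqref{oneside} with its mirror image, we obtain
\[
p\,\E\Big[g\big((1-4/h)\,e(U_S)-Ch(h+\ell)|U_S|\big)\Big]\le\tfrac12\,\E\Big[g^*\sum_{v\in U_S}\big(1-q^{|D_v|}+3/h\big)\Big].
\]
Since $h\ge8$, $1/h\le\eta$ and $ph(h+\ell)\le2p\ell h^2\le C\eta$, this proves (b).

For (a), take $g=1$. By Lemma \ref{menu}(i), $\Pr(v\in U\mid G-v)=q^{|D_v|}$. Hence
\[
\E\big[\one\{v\in U\}(1-q^{|D_v|})\big]=u_v-\E\,q^{2|D_v|}\le u_v-u_v^2.\qedhere
\]
\end{proof}

\subsection{Unmatched students have few vacant neighbors}

Theorem \ref{sparse} needs blocks of unmatched vertices on both sides, so it cannot show that \emph{no} student is unmatched. To get there, I enlarge the set of unmatched students.

Let $F_x=N(x)\cap U(G-x)$, which is a subset of $D_x$. Call $x$ \emph{uncontested} if $x$ is unmatched or $\beta(x)\in F_x$. For $y\in U_Y$, let $Q_y$ be the set of uncontested students who pass $y$.

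\begin{lemma}\label{uncontested}
The following hold in every subgraph $G$ of $H$.
\begin{itemize}
\item[(i)] A matched student $x$ is uncontested if and only if nobody else proposes to $\beta(x)$ in deferred acceptance. In that case $U_Y(G)=U_Y(G-x)\setminus\{\beta(x)\}$.
\item[(ii)] Let $y\in U_Y$. Then $D_y(G-x)\subseteq D_y(G)$ for $x\in Q_y$, and the sets $D_y(G)\setminus D_y(G-x)$, $x\in Q_y$, are pairwise disjoint.
\item[(iii)] Let $y\in U_Y$. Adding an edge at $y$ improves $\beta(x)$ for at most one $x\in Q_y$.
\end{itemize}
\end{lemma}
\begin{proof}
To \emph{cut} a matched student $x$ is to delete its edges at or below its partner $\beta(x)$ in $G$. Cutting an unmatched student does nothing.

(i) By Lemma \ref{menu}, cutting $x$ leaves $x$ unmatched, and the unmatched positions are then those of $G-x$. So $\beta(x)\in F_x$ exactly when $\beta(x)$ receives no proposal in the cut graph. If it receives none, restoring the edges adds only the proposal from $x$ to $\beta(x)$. If it receives one, it also does so in $G$. This proves (i). It follows that cutting any set of uncontested students only removes their final proposals. They become unmatched, and all other students keep their partners.

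(ii) The inclusion follows from (C). Take distinct $x,x'\in Q_y$, and let $G_0$ be $G$ with both cut. Let $M$ and $M'$ be the student-optimal SMs of $G_0-x$ and $G_0-x'$. By Lemma \ref{menu}(ii), both leave $x$ and $x'$ unmatched, so both are SMs of $G_0-x-x'$. Let $M''$ give each position the better of its two partners. No edge at $x'$ blocks $M$, and no edge at $x$ blocks $M'$. By (D), $M''$ is therefore an SM of $G_0$.

Let $w\in D_y(G)$. If $w=x$ then $w\in D_y(G-x)$, and likewise for $x'$. Otherwise $w$ passes $y$ in $G_0$, so it prefers $y$ to its partner in $M''$. That is its partner in $M$ or in $M'$, so $w$ passes $y$ in $G_0-x$ or in $G_0-x'$. By (C), it passes $y$ in $G-x$ or in $G-x'$.

(iii) Cut all of $Q_y$. These students and $y$ are then unmatched. By Lemma \ref{menu}(ii) and (iii), applied to $y$, a new edge at $y$ matches at most one of these students. Now suppose that the new edge improves $\beta(x)$ in the uncut graph. Then $x$ has an edge to a member of its new menu above its old partner. Cutting $x$ keeps that edge, and by (C) cutting the others only enlarges the menu. So $x$ is matched when we add the edge and make the cuts.
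\end{proof}

For an integer $R\ge1$, call $x\in Q_y$ \emph{$(y,R)$-exceptional} if more than $R$ of the $2R$ worst members of $D_y(G)$ are missing from $D_y(G-x)$. (Take all members if there are fewer than $2R$.) By Lemma \ref{uncontested}(ii), at most one student is $(y,R)$-exceptional. Write $t(x,y)$ for $r_y(x)$ computed in $G$, and $t^\circ(x,y)$ for $r_y(x)$ computed in $G-x$. Then $t^\circ\le t$. If $t\ge2R$ and $x$ is not exceptional, then $t^\circ\ge R$. Hence
\begin{equation}\label{few}
|\{x\in Q_y:t^\circ(x,y)<R\}|\le2R+1\le3R.
\end{equation}

\begin{lemma}\label{count}
There is an integer $m\le C(1/p+\ell)$, depending only on $p$ and $n$, with the following property. If $Z$ is the set of uncontested students $x$ who pass at least $m$ members of $F_x$, then $\E|Z|\le\E|U_Y|$.
\end{lemma}
\begin{proof}
Let $m\ge1/p$ be a multiple of $100$, to be fixed at the end. When $|F_x|\ge m$, let $T_x$ consist of the $m$ best members of $F_x$. This set depends only on $G-x$. By Lemma \ref{uncontested}(i), the members of $F_x$ that an uncontested $x$ passes are exactly the unmatched positions that it passes. So $\mathcal R$ determines $Z$ and the sets $T_x$ for $x\in Z$.

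I count the $m|Z|$ pairs $xy$ with $x\in Z$ and $y\in T_x$. Let $s(x,y)$ be the number of members of $D_x$ that $x$ passes and ranks below $y$. Define scales by
\[
R_0=4\lceil25/p\rceil,\qquad R_{i+1}=4\big\lceil p^{-1}e^{pR_i/16}\big\rceil,\qquad z_i=pR_i.
\]
Then $z_0\ge100$ and $2z_i\le4e^{z_i/16}\le z_{i+1}\le8e^{z_i/16}$. The first index $I$ with $R_I>n$ is $O(\ell)$. Every pair falls under one of three cases.

\medskip\noindent\textbf{Case 1: $t<R_0$.} There are at most $R_0|U_Y|$ such pairs.

\medskip\noindent\textbf{Case 2: $t<R_i\le s$ for some $i<I$.} Cut $T_x$ into consecutive blocks of size $100$, and let $c$ be the worst member of the block of $y$. Discard the blocks in which $s$ falls from at least $R_j$ to below $R_j$ for some $j$. This removes at most $100I|Z|$ pairs. Also discard $xy$ if the loss at $y$ in $G^{x,c}$ equals $1$. By Lemma \ref{redraw}, this removes at most $(m/50)\E|Z|$ pairs in expectation.

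A remaining pair with index $i$ has two properties:
\begin{itemize}
\item in $G$, we have $s(x,c)\ge R_i$;
\item in $G^{x,c}$, the position $y$ is unmatched, $x$ passes $y$, and $t(x,y)<R_i+1/p\le2R_i$.
\end{itemize}
Condition on $G-x$ and on the pairs of $x$ at or above $c$. The first property requires the next $R_i$ members of $D_x$ to be incompatible with $x$, which has probability at most $q^{R_i}$. It is conditionally independent of $G^{x,c}$, which has the conditional law of $G$. In any graph, at most $2R_i|U_Y|$ pairs have the second property. So the expected number of remaining pairs is at most
\[
\sum_i2R_iq^{R_i}\,\E|U_Y|\le\frac2p\sum_iz_ie^{-z_i}\,\E|U_Y|\le\frac Cp\,\E|U_Y|.
\]

\medskip\noindent\textbf{Case 3: $R_i\le t<R_{i+1}$ and $s<R_{i+1}$ for some $i<I$.} Call $xy$ \emph{high} if at least $m/2$ other members $y'$ of $T_x$ have $t(x,y')\le t(x,y)$. Every $x\in Z$ is in at least $m/2$ high pairs. In this case I count only high pairs. Fix $i$, and put $\tau=R_i/4$ and $R=R_{i+1}$.

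Let $\mathcal P$ be the set of all pairs $xy$ with $y\in U_Y$, $x\in Q_y$ and $t^\circ(x,y)\ge2\tau$. It contains every pair we are counting, except at most $|U_Y|$ pairs in which $x$ is $(y,2\tau)$-exceptional. Whether $xy\in\mathcal P$ is determined by $G-x$ and $\beta(x)$.

For $xy\in\mathcal P$, choose $w$ uniformly from the $\tau$ members of $D_y(G-x)$ that have between $\tau$ and $2\tau-1$ members of that set below them. Note that $w\prec_yx$. Let $\Gamma$ be the set of members of $D_x(G+wy)\setminus D_x(G)$ that $x$ passes in $G$. Say that the pair \emph{fails} if $x$ has an edge into $\Gamma$ or $|\Gamma|\ge1/p$.

\emph{Few pairs fail.} If $x$ has an edge into $\Gamma$, then adding $wy$ improves $\beta(x)$. Fix $G$ and $y$. Unless $x$ is $(y,2\tau)$-exceptional, its choice $w$ is one of the $4\tau$ worst members of $D_y(G)$. Each of these is chosen with probability at most $1/\tau$, and by Lemma \ref{uncontested}(iii) each improves at most one $x$. So the expected number of pairs of $\mathcal P$ with an edge into $\Gamma$ is at most $5\,\E|U_Y|$.

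Next condition on $G-x$, $\beta(x)$ and $w$. This determines $\Gamma$. It says nothing about the pairs from $x$ to $\Gamma$, because $\Gamma$ is disjoint from $D_x(G)$. If $|\Gamma|\ge1/p$, then $x$ has an edge into $\Gamma$ with conditional probability at least $1-1/e>1/2$. Hence at most $15\,\E|U_Y|$ pairs fail in expectation.

\emph{The pairs that do not fail.} Let $G'=(G+wy)^{y,w}$, that is, add the edge $wy$ and redraw the pairs of $y$ below $w$. The edges at $x$ are unchanged. By Lemma \ref{menu}(i), the best stable partner of $y$ in $G'-x$ is $w$. So when positions propose in $G'-x$, the position $y$ never goes beyond $w$. This gives $y\in D_x(G')=D_x(G+wy)$.

Since $y$ is unmatched in $G-x$, Lemma \ref{menu}(ii) and (C) give two more facts. The other members of $F_x$ stay unmatched in $G'-x$. Also, students pass no new positions in $G'-x$, so $t^\circ(x,y')$ does not increase for $y'\in F_x\setminus\{y\}$.

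If the pair does not fail, then $\beta(x)$ is therefore the same in $G'$ as in $G$. If it is also a high pair with index $i$, then $G'$ has the following property $\mathcal E_{xy}$:
\begin{quote}
$x$ is uncontested; $x$ passes $y$, with $y\in D_x$ and $s(x,y)<2R$; and $x$ passes at least $m/2$ unmatched positions $y'$ with $t^\circ(x,y')<R$.
\end{quote}
By \eqref{few}, in any graph at most $6R|U_Y|/m$ uncontested students satisfy the last clause. Each has at most $2R$ choices of $y$. So at most $12R^2|U_Y|/m$ pairs have the property.

It remains to compare the laws of $G'$ and $G$. Fix $xy$ and condition on $G-y$, which determines $D_y(G-x)$. Take a candidate $w$, with $j\ge\tau$ members of $D_y(G-x)$ below it. Both of the events below require that $y$ has no edge in $G-x$ to a member above $w$. The first also requires $j+1$ non-edges, and the second requires the edge $wy$. Thus
\[
\Pr\big(y\in U(G-x),\ G'\text{ has }\mathcal E_{xy}\big)=\frac{q^{j+1}}p\,\Pr\big(\beta(y)=w\text{ in }G-x,\ G\text{ has }\mathcal E_{xy}\big).
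\]
The events on the right are disjoint for different $w$. Averaging over the $\tau$ candidates and using $p\tau\ge1$,
\[
\Pr(xy\in\mathcal P,\ G'\text{ has }\mathcal E_{xy})\le q^\tau\Pr(G\text{ has }\mathcal E_{xy}).
\]
So the expected number of high pairs with index $i$ is at most $(16+12q^\tau R^2/m)\,\E|U_Y|$. Here $q^\tau R^2\le64e^{-z_i/8}/p^2$ and $m\ge1/p$. Summing over $i$ gives at most $(16I+C/p)\,\E|U_Y|$.

\medskip
There are at least $m|Z|/2$ high pairs, so the three cases together give
\[
\frac m2\,\E|Z|\le\Big(\frac m{50}+100I\Big)\E|Z|+C\Big(\frac1p+I\Big)\E|U_Y|.
\]
The lemma follows on taking $m$ to be a large constant times $1/p+\ell$, rounded up to a multiple of $100$.
\end{proof}

The second main result is now short.

\begin{theorem}\label{tail}
Let $m\le C(1/p+\ell)$ be as in Lemma \ref{count}. For every $H$, every preference instance, every $p\in(0,1)$ and every integer $k\ge m$,
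\[
\E\,\big|\{x\in U_X:|N(x)\cap U|\ge k\}\big|\le q^{k-m}\,\E|U_Y|.
\]
\end{theorem}
\begin{proof}
If $x$ is unmatched, then $N(x)\cap U=F_x$. Condition on $G-x$ with $|F_x|\ge k$. The student $x$ is unmatched with probability $q^{|D_x|}$. It belongs to $Z$ whenever it has no edge into $(D_x\setminus F_x)\cup T_x$, which has probability at least $q^{|D_x|-(k-m)}$. So the left side is at most $q^{k-m}\,\E|Z|$, and Lemma \ref{count} applies.
\end{proof}

The union bound for the same quantity is $q^k|X|$. Theorem \ref{tail} replaces the number of students by the number of vacancies.

\section{Applications}

\subsection{Two examples}

In both examples $H$ is complete.

\emph{A common ranking of the pairs.} Let $|X|=|Y|=n$. Rank all pairs uniformly at random, and let every vertex order its own pairs accordingly. The SM is found by taking the edges of $G$ greedily in this order. The same law arises if each pair rings at an independent exponential time of rate $1$, is matched on ringing if both ends are free, and the process stops at time $\ln(1/q)$. With $i$ free vertices per side, the next match comes at rate $i^2$. So $|U_X|\ge j$ exactly when
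\[
W_j=\sum_{i=j}^n\xi_i/i^2>\ln(1/q),
\]
where the $\xi_i$ are independent exponentials of rate $1$.

Let $n\to\infty$ and $p\to0$. Fix $0<\varepsilon<1$ and put $j=\lfloor(1-\varepsilon)n/(1+np)\rfloor$, so that $j\to\infty$. Then $\E W_j\ge1/j-1/n\ge p+\varepsilon/j$, while $\ln(1/q)=p+o(1/j)$. The variance of $W_j$ is $O(j^{-3})$. By Chebyshev's inequality, $|U_X|\ge j$ with high probability. Some fixed ranking is at least as bad as the average, and it gives
\begin{equation}\label{greedy}
\E|U_X|\ge(1-o(1))\frac n{1+np}.
\end{equation}

\emph{A common ranking of the students.} Let $|Y|=n$ and $|X|=n-k$, and let all positions rank the students alike. The students then choose in turn among the remaining positions. As in \citet{ahhl}, the SM is $X$-saturating with probability
\begin{equation}\label{serial}
\prod_{i=k+1}^n(1-q^i)\le\exp\big(-q^{k+1}(1-q^{|X|})/p\big).
\end{equation}

\subsection{Nearly perfect matchings}

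The first example is asymptotically the worst balanced market.

\begin{cor}\label{balanced}
Let $H$ be complete with $|X|=|Y|=n$. For every preference instance and every $p\in(0,1)$,
\[
\E|U_X|\le(1+C\eta)\frac n{1+np}=O\Big(\frac1p+\log^*n\Big).
\]
With $\lambda=(1+C\eta)/p$, we also have $\Pr(|U_X|\ge j)\le\prod_{\lambda<i\le j}(\lambda/i)$ for integers $j>\lambda$. If $n\to\infty$ and $p\log^*n\to0$, the maximum of $\E|U_X|$ over all preference instances is $(1+o(1))\,n/(1+np)$.
\end{cor}
\begin{proof}
Put $u=|U_X|=|U_Y|$, so that $e(U)=u^2$. Theorem \ref{sparse}(a) and convexity give
\[
p(\E u)^2\le\E u\,(1-\E u/n)+C\eta\,\E u,
\]
which rearranges to the first bound. For the second, let $a_j=\E[u\one\{u\ge j\}]$. Theorem \ref{sparse}(b) with $g(i)=\one\{i\ge2j\}$ gives $ja_j\le\lambda a_{j-1}$. Now use $a_{\lfloor\lambda\rfloor}\le\E u\le\lambda$ and $\Pr(u\ge j)\le a_j/j$. The last statement follows from the first and \eqref{greedy}.
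\end{proof}

\subsection{Spare positions}

Say that $H$ has \emph{slack} $k\ge0$ if every student $x$ has a nonempty set $T\subseteq N(x)$ with $|N(T)|\le|T|-k$. In any matching, an unmatched student then has at least $k+1$ unmatched neighbors.

Slack $0$ is the exact condition for the SMs of $H$ itself to be $X$-saturating for all preferences. It is sufficient because SMs are maximal. If it fails at $x$, Hall's theorem matches $N(x)$ into $X\setminus\{x\}$, and making these pairs mutual first choices leaves $x$ unmatched. This is the criterion of \citet{lpp} for maximal matchings. The two conditions of \citet{maaz} are the cases $T=N(x)$ and $|T|=1$.\footnote{They are stated there to be necessary as well, but sets of intermediate size can be needed. Let $N(x_1)=\{y_1,y_2,y_3\}$, $N(x_2)=\{y_1,y_2\}$, $N(x_3)=\{y_3,y_4\}$ and $N(x_4)=\{y_3,y_5\}$. This graph has slack $0$, and only $T=\{y_1,y_2\}$ works for $x_1$.} Positive slack protects the guarantee against random incompatibility.

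\begin{cor}\label{slack}
If $X\ne\emptyset$ and $H$ has slack $k\ge1$, then for every preference instance the SMs of $G$ fail to be $X$-saturating with probability at most $2(|Y|-|X|)\,q^{k-m}$, where $m\le C(1/p+\log^*n)$.
\end{cor}
\begin{proof}
A maximal matching of $H$ saturates $X$ and leaves at least $k$ vacancies, so $|Y|-|X|\ge1$. We may therefore assume $q^{k-m}\le1/2$. Theorem \ref{tail} gives $\E|U_X|\le q^{k-m}(|Y|-|X|+\E|U_X|)$, and Markov's inequality finishes the proof.
\end{proof}

A complete graph with $k$ spare positions has slack $k$. For constant $p$, it follows that $O(\log^*n)$ spare positions give saturation with high probability. For small $p$, the second example is asymptotically the worst.

\begin{cor}\label{threshold}
Let $H$ be complete with $|Y|=n$ and $|X|=n-k$, where $0\le k<n$. Fix $0<\varepsilon<1$, and let $n\to\infty$ with $p\log^*n$ bounded.
\begin{itemize}
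\item[(i)] If $k\ge(1+\varepsilon)p^{-1}\ln(1/p)$, the probability that the SMs are $X$-saturating tends to $1$, uniformly over preference instances.
\item[(ii)] If $k\le(1-\varepsilon)p^{-1}\ln(1/p)$ and $|X|\ge1/p$, this probability tends to $0$ under a common ranking of the students.
\end{itemize}
\end{cor}
\begin{proof}
Here $p\to0$ and $q^{-m}=O(1)$. In (i), Corollary \ref{slack} bounds the failure probability by $O(ke^{-pk})=O(p^\varepsilon\ln(1/p))$. In (ii), $q^{k+1}/p\ge p^{-\varepsilon+o(1)}$ and $1-q^{|X|}\ge1-1/e$, so \eqref{serial} tends to $0$.
\end{proof}

\subsection{Matching with compatibility constraints}

In the model of \citet{mp}, as extended by \citet{maaz}, the positions are partitioned into classes $B_1,\dots,B_r$, such as working languages. The students qualified for $B_i$ form a set $A_i$, and these sets may overlap. Thus $H$ is the union of the complete graphs on $A_i+B_i$. \citet{maaz} shows that its SMs saturate $X$ for all preferences if $|B_i|\ge|A_i|$ for all $i$. Now suppose that a qualified pair is compatible only with probability $p$.

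\begin{cor}
For every preference instance and every class $i$,
\[
\E\min\{|U_{A_i}|,|U_{B_i}|\}\le(1+C\eta)/p .
\]
If $|B_i|\ge|A_i|$ for all $i$, then $\E|U_X|\le r(1+C\eta)/p$.
\end{cor}
\begin{proof}
Put $a=|U_{A_i}|$ and $b=|U_{B_i}|$. Apply Theorem \ref{sparse}(b) with $S=A_i\cup B_i$ and $g(j)=1/\max\{1,j\}$. It gives $\E[2ab/(a+b)]\le(1+C\eta)/p$, reading $0/0$ as $0$, and $2ab/(a+b)\ge\min\{a,b\}$. The matched positions of $B_i$ hold distinct students of $A_i$, so $|B_i|\ge|A_i|$ implies $b\ge a$. Summing over the classes, which cover $X$, gives the second bound.
\end{proof}

So, whatever the preferences, a class is unlikely to have both far more than $1/p+\log^*n$ unmatched students and that many vacancies. The size of the market enters the error terms of this paper only through $\log^*n$. I do not know whether that dependence can be removed.

\end{document}
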